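# Recovery Bounds of Orthogonal Matching Pursuit under a Restricted Isometry Property of Low Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for orthogonal matching pursuit (OMP) with more than $K$ iterations usually assume the restricted isometry property (RIP) of an order several times the sparsity $K$. We show that any even order $2s$ will do, with an asymptotically optimal constant when $s$ is small compared with $K$. First, OMP recovers every $K$-sparse signal within $2K$ iterations if $\delta_{2s}\le\min\{\frac16,\frac{s}{2K+2s}\}$. In particular, $\delta_{K+1}\le\frac16$ suffices. Since no algorithm can succeed for all matrices with $\delta_{2s}=\frac{s}{2K-s}$, OMP asymptotically attains the threshold of identifiability as $s/K\to0$. Second, if $\delta_{2s}\le\frac{s}{(2+\varepsilon)K}$ and $60s\le\varepsilon K$, then $K+O_\varepsilon(s)$ iterations suffice, and the order $s$ of the excess is optimal. As an application, we show that the worst-case number of extra iterations for $m\times n$ Gaussian matrices has order $K^2\ln n/m$ when $n\ge K^2$ and $m\gtrsim K\ln n$.

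**Index Terms**—Sparse recovery, orthogonal matching pursuit (OMP), restricted isometry property (RIP), mutual coherence, compressive sensing.

## I. INTRODUCTION

A basic task of compressive sensing is to find a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from the measurements
$$\mathbf y=\Phi\mathbf x,$$
where the sensing matrix $\Phi\in\mathbb R^{m\times n}$ has columns $\phi_1,\dots,\phi_n$. Orthogonal matching pursuit builds the support of the estimate one index at a time. Starting from $T^0=\emptyset$ and $\mathbf r^0=\mathbf y$, it carries out the following steps for $k=1,2,\dots$ while the residual is nonzero:

- Choose an index $t^k$ maximizing $|\langle\phi_i,\mathbf r^{k-1}\rangle|$, and put $T^k=T^{k-1}\cup\{t^k\}$.
- Let $\mathbf x^k$ minimize $\|\mathbf y-\Phi\mathbf v\|_2$ among vectors $\mathbf v$ supported in $T^k$.
- Put $\mathbf r^k=\mathbf y-\Phi\mathbf x^k$.

We say that OMP *recovers $\mathbf x$ within $N$ iterations* if $\mathbf x^k=\mathbf x$ for some $k\le N$.

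Two kinds of hypotheses on $\Phi$ are common. For unit-norm columns, the mutual coherence is $\mu=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$, and Tropp [1] proved recovery in $K$ iterations when $\mu<\frac1{2K-1}$. The restricted isometry constant $\delta_q$ of order $q$ [2] is the least $\delta$ such that
$$(1-\delta)\|\mathbf v\|_2^2\le\|\Phi\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2$$
for all $q$-sparse $\mathbf v$. The RIP analysis of $K$ iterations began with Davenport and Wakin [3], and Mo [4] found the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$.

Extra iterations allow an isometry constant independent of $K$. After work of Livshitz [5], Zhang [6] obtained recovery within $30K$ iterations under $\delta_{31K}<\frac13$. Foucart [7] obtained $12K$ iterations under $\delta_{22K}<\frac16$ (with the constants as corrected in [8]). The main theorem of Wang and Shim [8], which is our starting point, gives $6K$ iterations under $\delta_{\lceil8.93K\rceil}<0.03248$ for unit-norm columns. Their later version [9] gives $\lceil cK\rceil$ iterations for any $c>4\ln2$ under an RIP of order about $(c+1)K$. For $c=2.8$ it asks for an isometry constant of at most $2\cdot10^{-5}$. Livshitz and Temlyakov [10] reached $(1+\varepsilon)K$ iterations for random signals.

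In these uniform results the order of the RIP exceeds the number of iterations. Tropp's condition lies at the other extreme, since $\mu=\delta_2$ for unit-norm columns. For $\ell_1$-minimization, the low orders are well understood. Cai and Zhang [11, Propositions 4.1 and 4.2] showed that, for $2s<K$, the sharp recovery condition is
$$\delta_{2s}<\frac{s}{2K-s}.\tag{1}$$
To our knowledge, no comparable result is available for OMP. One can insert the inequality $\delta_{js}\le j\delta_{2s}$ [12] into [6]–[9], but this loses a large constant factor relative to (1) and still requires more than $2.7K$ iterations.

Our contributions are as follows.

- OMP recovers every $K$-sparse signal within $2K$ iterations if $\delta_{2s}\le\min\{\frac16,\frac s{2K+2s}\}$ (**Theorem 2.1**). For $s=\lceil K/2\rceil$, this improves the number of iterations, the order and the isometry constant of [8] simultaneously, without normalizing the columns. For $s=o(K)$, it matches (1) asymptotically.
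- Slightly below this threshold, OMP selects only $O(s)$ wrong indices, however large $K$ is (**Theorem 3.1**). This determines the tradeoff between Gaussian measurements and extra iterations up to constants (**Theorem 3.3**).
- The relative gap of order $s/K$ between our condition and (1) is unavoidable for OMP, and so is an excess of order $s$ in the number of iterations (**Theorem 4.1**).

Sections II and III contain the two recovery theorems, Section IV treats optimality, and Section V concludes. The longer auxiliary proofs are in the appendices.

We use the following notation. Unmarked norms are Euclidean or spectral, and a prime denotes transposition. We write $T=\operatorname{supp}(\mathbf x)$, $\Gamma^k=T\setminus T^k$ and $g_k=\|\Phi'\mathbf r^{k-1}\|_\infty$. An index is *correct* if it lies in $T$ and *wrong* otherwise. For an index set $S$, $\mathbf x_S$ and $\Phi_S$ are restrictions to $S$, $\Phi_S^\dagger$ is the pseudoinverse, $\mathbf P_S$ is the orthogonal projection onto the range of $\Phi_S$, and $\mathbf P_S^\perp=\mathbf I-\mathbf P_S$. Our deterministic results hold for every way of breaking ties.

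## II. PERFECT RECONSTRUCTION WITHIN $2K$ ITERATIONS

**Theorem 2.1:** Let $K,s\ge1$ be integers, and suppose that
$$\delta_{2s}\le\min\Big\{\frac16,\ \frac{s}{2K+2s}\Big\}.\tag{2}$$
Then OMP recovers every $K$-sparse $\mathbf x$ from $\mathbf y=\Phi\mathbf x$ within $2K$ iterations.

Taking $s=\lceil K/2\rceil$ gives the following.

**Corollary 2.2:** If $\delta_{K+1}\le\frac16$, or if $K$ is even and $\delta_K\le\frac16$, then OMP recovers every $K$-sparse signal within $2K$ iterations.

The proof divides the run into windows of fewer than $2s$ iterations, to which the RIP of order $2s$ applies. Within a window, a selected index must typically receive a large least-squares coefficient, whereas the coefficients of wrong indices are small on average. This forces at least half of the selections to be correct. That rate of progress compensates for the deterioration of the RIP caused by the projections.

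### A. Preliminaries

A nonzero residual lies in the range of $\Phi$, so it has a nonzero correlation with some column. Hence the selected columns are always linearly independent, and $\mathbf x^k=\mathbf x$ if and only if $T\subseteq T^k$.

For $0<d<1$, write $\Phi\in\mathcal R(s,d)$ if
$$(1-d)\|\mathbf v\|^2\le\|\Phi\mathbf v\|^2\le\|\mathbf v\|^2\quad\text{for all $2s$-sparse }\mathbf v.$$
If $\delta_{2s}\le\delta$ with $0<\delta<1$, then
$$\Phi/\sqrt{1+\delta}\in\mathcal R\big(s,\,2\delta/(1+\delta)\big).\tag{3}$$
Rescaling $\Phi$ and $\mathbf y$ together does not change the estimates of OMP.

Let $\Phi^S$ be the matrix with columns $\mathbf P_S^\perp\phi_i$, $i\notin S$. We have $\mathbf r^k=(\Phi^{T^k})_{\Gamma^k}\mathbf x_{\Gamma^k}$, and all later residuals are orthogonal to the range of $\Phi_{T^k}$. Thus the iterations after the $k$-th are exactly those of OMP applied to $\Phi^{T^k}$ and the signal $\mathbf x_{\Gamma^k}$, with the same correlations and the same coefficients on the new indices. We call this the *reduced problem at time $k$*.

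**Lemma 2.3 (RIP after projection):** Let $\Phi\in\mathcal R(s,d)$, $M=2s/d$ and $|S|=k<M$. For every $N\ge1$ and every $N$-sparse $\mathbf v$,
$$\|\Phi^S\mathbf v\|^2\ge\Big(1-\max\Big\{d,\frac N{M-k}\Big\}\Big)\|\mathbf v\|^2.$$
In particular, $\Phi^S\in\mathcal R(s_0,d_0)$ whenever $s_0\le s$ and $\max\{d,\frac{2s_0}{M-k}\}\le d_0<1$.

*Proof:* See Appendix A. ∎

Projected matrices were analyzed through the RIP in [3] and through coherence in [13]. In Lemma 2.3, both $k$ and $N$ may exceed the order $2s$. The next lemma is standard, its last part being a form of Wielandt's inequality.

**Lemma 2.4:** Let $I,J$ be disjoint, and let the eigenvalues of $\Phi_{I\cup J}'\Phi_{I\cup J}$ lie in $[1-d,1]$, where $0<d<1$. Then
$$\|\Phi_I'\Phi_J\|\le\frac d2,\qquad\|\Phi_I^\dagger\Phi_J\|^2\le\frac{d^2}{4(1-d)}.$$

*Proof:* See Appendix A. ∎

To pass from sets of size $s$ to larger sets $U$, we use the averaging inequality
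$$\|\mathbf v_U\|^2\le\frac{|U|}s\max_{I\subseteq U,\ |I|=s}\|\mathbf v_I\|^2\qquad(|U|\ge s).\tag{4}$$

The following proposition relates selections to coefficients. It assumes nothing about the unselected columns.

**Proposition 2.5:** Suppose OMP performs $L$ iterations with $g_1,\dots,g_L\ge\lambda>0$, and the singular values of $\Phi_{T^L}$ lie in $[\frac1{1+\nu},1]$, where $0<\nu\le0.3$. Put
$$\alpha_\nu=1-\frac{\nu(2-\nu)^2}8,\qquad\beta_\nu=(1+\nu)^2\Big(1+\frac\nu2\Big)^2.$$
Then every partition $T^L=P\cup W$ satisfies
$$\alpha_\nu L\le\beta_\nu|P|+\|\mathbf x^L_W\|^2/\lambda^2.\tag{5}$$
Consequently,
$$|W|\le5\nu L+\|\mathbf x^L_W\|^2/\lambda^2.\tag{6}$$

*Proof:* See Appendix B. ∎

### B. Analysis of One Window

**Proposition 2.6:** Let $|T|=K\ge2s-1$, $M=2K+3s$, $d=2s/M$ and $\Phi\in\mathcal R(s,d)$. Then there is an $L\ge1$ such that at least half of $t^1,\dots,t^L$ are correct.

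*Proof:* First let $K=2s-1$ with $s\le12$. We have $\|\Phi_T'\mathbf y\|_\infty\ge(1-d)\|\mathbf x\|/\sqrt K$, while Lemma 2.4 gives $|\langle\phi_i,\mathbf y\rangle|\le\frac d2\|\mathbf x\|$ for $i\notin T$. So $t^1$ is correct if $s\sqrt{2s-1}<5s-2$, which holds for $1\le s\le12$.

In all other cases, $\theta:=s/K\le0.52$. Suppose that after every iteration the wrong selections outnumber the correct ones.

Consider a time $l$ with $j\le s$ wrong and $p_l$ correct selections. Then $p_l\le s-1$, so $\Gamma^l\ne\emptyset$. Moreover,
$$\frac{|\Gamma^l|}{M-l}=\frac{K-p_l}{M-j-p_l}\le\frac K{M-s},\qquad d\le\frac K{M-s},$$
where the last inequality is equivalent to $4\theta^2+\theta\le2$. By Lemma 2.3,
$$\|\mathbf r^l\|^2\ge a\|\mathbf x_{\Gamma^l}\|^2>0,\qquad a=\frac{K+2s}{2K+2s}.\tag{7}$$
Hence OMP continues until its $s$-th wrong selection, at a time $L=s+p$ with $p\le s-1$. Let $P=T^L\cap T$, $W=T^L\setminus T$ and $X=\|\mathbf x_{\Gamma^L}\|>0$.

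*Lower bound on the correlations.* Fix $l<L$ and put $\mathbf u=\Phi_{\Gamma^l}'\mathbf r^l$. Since $\langle\mathbf u,\mathbf x_{\Gamma^l}\rangle=\|\mathbf r^l\|^2$, (7) gives $\|2a\mathbf x_{\Gamma^l}-\mathbf u\|\le\|\mathbf u\|$. Restricting to $\Gamma^L$, we get
$$2aX\le\|\mathbf u_{\Gamma^L}\|+\|\mathbf u\|\le g_{l+1}\big(\sqrt{K-p}+\sqrt K\big)\le2g_{l+1}\sqrt{K-p/2}.$$
Thus $g_1,\dots,g_L\ge\lambda:=aX/\sqrt{K-p/2}$.

*Upper bound on the wrong coefficients.* By Lemma 2.3, $\Psi=\Phi^P$ lies in $\mathcal R(s,\frac{2s}{M-p})$, and
$$\mathbf x^L_W=\Psi_W^\dagger\Psi_{\Gamma^L}\mathbf x_{\Gamma^L}.$$
Lemma 2.4 bounds $\|\Psi_W^\dagger\Psi_J\|$ for each $J\subseteq\Gamma^L$ of size $s$. Since $|\Gamma^L|=K-p\ge s$, we may apply (4) to the vectors $(\Psi_W^\dagger\Psi_{\Gamma^L})'\mathbf v$. This gives
$$\|\mathbf x^L_W\|^2\le\frac{s(K-p)X^2}{(M-p)(M-p-2s)}\le\frac{s(K-p)X^2}{(2K+2s)\,2K}.$$
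With $q=p/K\in[0,\theta]$, it follows that
$$\frac{\|\mathbf x^L_W\|^2}{s\lambda^2}\le Q(q):=\frac{(1-q)(1-q/2)(1+\theta)}{(1+2\theta)^2}.$$

*Comparison.* Define $\kappa$ and $\nu>0$ by
$$\kappa=(1+\nu)^2=\frac1{1-d}=1+\frac{2\theta}{2+\theta}.$$
Then $\nu\le0.2$ and $\nu\le(\kappa-1)/2\le\theta/2$. As $L<2s$, Proposition 2.5 applies, and (5) yields
$$F(q):=\alpha_\nu+\frac q\theta(\alpha_\nu-\beta_\nu)-Q(q)\le0.\tag{8}$$
The function $F$ is concave, so it suffices to show that $F(0)>0$ and $F(\theta)>0$. First,
$$F(0)\ge1-\frac\theta4-\frac1{1+2\theta}>0.$$
Next,
$$2\alpha_\nu-\beta_\nu=1-2(\kappa-1)-\frac{\nu^2(1+7\nu+\nu^2)}4\ge1-2(\kappa-1)-\frac{(\kappa-1)^2}6.$$
Subtracting $Q(\theta)$ and expanding, we obtain
$$F(\theta)\ge\frac{\theta\left(10+\frac43\theta-\frac{169}6\theta^2-\frac{47}3\theta^3-\frac12\theta^4\right)}{(2+\theta)^2(1+2\theta)^2}.$$
For $\theta\le0.52$, the three subtracted terms sum to less than $9.86$. Thus $F(\theta)>0$, contradicting (8). ∎

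### C. Proof of Theorem 2.1

By (2) and (3), we may assume that $\Phi\in\mathcal R(s,d)$ with $d=\min\{\frac27,\frac{2s}{2K+3s}\}$. Then $M=2s/d\ge2K+3s$.

Call a time $k$ *balanced* if at least half of the first $k$ selections are correct. Time $0$ is balanced, and every balanced time is at most $2K$. It is therefore enough to show that each balanced time $k$ with $N:=|\Gamma^k|\ge1$ is followed by a later one, for then the last balanced time has $\Gamma^k=\emptyset$.

At such a time $k\le2(K-N)$, so $M-k\ge2N+3s$. Let $s_0=\min\{s,\lceil N/2\rceil\}$, so that $N\ge2s_0-1$. We claim that
$$\max\Big\{d,\frac{2s_0}{M-k}\Big\}\le\frac{2s_0}{2N+3s_0}.$$
The bound on the second term is immediate. If $s_0=s$, the bound on $d$ follows from $N\le K$. Otherwise $N\le2s_0$, and the right side is at least $\frac27\ge d$.

By Lemma 2.3, the reduced problem at time $k$ satisfies the hypotheses of Proposition 2.6 with $(N,s_0)$ in place of $(K,s)$. That proposition supplies a later balanced time. ∎

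### D. A Condition of Order $2K$

The same tools give a larger constant at the customary order $2K$.

**Theorem 2.7:** If $\delta_{2K}\le\frac14$, then OMP recovers every $K$-sparse signal within $3K$ iterations.

*Proof:* We may assume that $\Phi\in\mathcal R(K,\frac25)$, so $M=5K$. Now call $k$ balanced if at least a third of the first $k$ selections are correct. At a balanced time with $N=|\Gamma^k|\ge1$, we have $M-k\ge2K+3N\ge5N$, so the reduced matrix lies in $\mathcal R(N,\frac25)$. As above, it suffices to find one positive balanced time when $|T|=K$.

Suppose there is none. While at most $K$ selections are wrong, fewer than $K/2$ are correct and $|T\cup T^l|\le2K$. Hence $\|\mathbf r^l\|^2\ge\frac35\|\mathbf x_{\Gamma^l}\|^2>0$. The $K$-th wrong selection thus occurs at a time $L=K+p$ with $p<K/2$.

Define $P,W,X$ as before. From $\|\mathbf r^l\|^2\le g_{l+1}\sqrt K\|\mathbf x_{\Gamma^l}\|$ we get $g_1,\dots,g_L\ge\lambda:=3X/(5\sqrt K)$. Since $|T\cup W|=2K$, the Gram matrix of $(\Phi^P)_{W\cup\Gamma^L}$ has its eigenvalues in $[\frac35,1]$. Lemma 2.4 then gives $\|\mathbf x^L_W\|^2\le X^2/15$. With $\nu=0.3$, (5) implies
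$$0.89(K+p)\le2.24p+\tfrac5{27}K,$$
which is false for $p<K/2$. ∎

## III. PERFECT RECONSTRUCTION WITHIN $K+O(s)$ ITERATIONS

### A. Sufficient Condition

**Theorem 3.1:** Let $\varepsilon>0$, and let $K,s\ge1$ be integers with $60s\le\varepsilon K$. If
$$\delta_{2s}\le\frac s{(2+\varepsilon)K},$$
then OMP recovers every $K$-sparse signal within
$$K+(s-1)\big\lceil21\ln(1+1/\varepsilon)\big\rceil$$
iterations.

For $s=1$, $\varepsilon=60/K$ and unit-norm columns, this gives recovery in $K$ iterations under $\mu\le\frac1{2K+60}$, which is Tropp's bound up to the additive constant in the denominator.

The proof uses much longer windows, each containing fewer than $s$ wrong selections.

**Proposition 3.2:** Let $|T|=K\ge1$, $\Delta=M-2K\ge20s$ and $\Phi\in\mathcal R(s,2s/M)$. Put $J=\lfloor\Delta/(10s)\rfloor$. Then OMP either recovers $\mathbf x$ within $Js$ iterations or performs at least $Js$ iterations. In both cases, at most $s-1$ of the selections made up to time $Js$ are wrong.

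*Proof:* See Appendix C. ∎

*Proof of Theorem 3.1:* By (3), we may assume that $\Phi\in\mathcal R(s,2s/M)$ with $M=(2+\varepsilon)K$. Put
$$\Delta_k=M-k-2|\Gamma^k|,$$
so that $\Delta_0\ge\varepsilon K\ge60s$. Since $k\ge|T|-|\Gamma^k|$, whenever $\Gamma^k\ne\emptyset$ we have
$$\Delta_k<\Delta_0+|T|\le(1+1/\varepsilon)\Delta_0.\tag{9}$$

Suppose a window starts at a time $k$ with $\Gamma^k\ne\emptyset$ and $\Delta_k\ge60s$. By Lemma 2.3, the reduced matrix lies in $\mathcal R(s,\frac{2s}{M-k})$, so Proposition 3.2 applies with $J=\lfloor\Delta_k/(10s)\rfloor$. Unless $\mathbf x$ is recovered in the next $Js$ iterations, a new window starts at time $k+Js$, and
$$\Delta_{k+Js}\ge\Delta_k+Js-2s\ge1.1\Delta_k-3s\ge1.05\Delta_k.$$
By (9) and $\ln1.05>\frac1{21}$, there are at most $\lceil21\ln(1+1/\varepsilon)\rceil$ windows. Each contains at most $s-1$ wrong selections. ∎

### B. Application to Gaussian Matrices

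The known uniform guarantees use $O(K^2\ln n)$ Gaussian measurements for $K$ iterations [3] and $O(K\ln n)$ for $O(K)$ iterations [6]. Choosing the order $s$ according to $m$ gives the optimal interpolation between them. In the next theorem, ties go to the smallest index.

**Theorem 3.3:** There are absolute constants $c,C>0$ with the following property. Let $n\ge K^2$ and $m\ge CK\ln n$, and let $\Phi$ have independent $\mathcal N(0,1/m)$ entries. Let $N^*$ be the least number of iterations within which OMP recovers all $K$-sparse signals. With probability at least $1-C/n$,
$$\Big\lfloor\frac{cK^2\ln n}m\Big\rfloor\le N^*-K\le\frac{CK^2\ln n}m.$$

*Proof:* We may assume that $n$ is large. By [14, Theorem 9.2], there is an absolute constant $C_0$ such that, for $0<\delta<1$,
$$m\ge C_0\delta^{-2}q\ln n\quad\Longrightarrow\quad\Pr(\delta_q\le\delta)\ge1-1/n.\tag{10}$$
Let $C_1=2\cdot62^2C_0$ and $s=\lceil C_1K^2\ln n/m\rceil$. If $C\ge C_1$, then $s\le K$. By (10), $\delta_{2s}\le s/(62K)$ with probability at least $1-1/n$. Theorem 3.1 with $\varepsilon=60$ now gives $N^*\le K+s-1$, which is the upper bound. The lower bound is proved in Appendix D. ∎

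## IV. OPTIMALITY

### A. Limits on the Constant and the Number of Iterations

Part 1 below is the known obstruction from [15] and [11], included for comparison. Parts 2 and 3 are specific to OMP.

**Theorem 4.1:** Let $2\le2s\le K$.

1. There is a matrix with $\delta_{2s}=\frac s{2K-s}$ for which two distinct $K$-sparse signals have the same measurements.
2. If $s\ge10$, there are a matrix with $\delta_{2s}\le\frac s{2K-0.975s}$ and a $K$-sparse signal for which OMP reaches a zero residual without selecting any correct index.
3. For every $\varepsilon>0$, there are a matrix with unit-norm columns and $\delta_{2s}\le\frac s{(2+\varepsilon)K}$, and a $K$-sparse signal, for which OMP needs $K+\big\lfloor\frac s{3(2+\varepsilon)^2}\big\rfloor$ iterations.

*Proof:* In each case we specify the Gram matrix $\Phi'\Phi$.

1) Take $\frac{2K}{2K-s}\big(\mathbf I-\frac1{2K}\mathbf 1\mathbf 1'\big)$, of size $2K$. Its principal submatrices of size $2s$ have the eigenvalues $1\pm\frac s{2K-s}$. The null vector $\mathbf 1$ is a difference of two $K$-sparse vectors.

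2) Let $J=\lfloor s/10\rfloor$ and $b=1+2J/K\le1.1$. Define a vector $\psi$ that equals $1$ on a set $T$ of size $K$. Outside $T$, give it $J$ entries equal to $b$, then $K-1$ entries equal to $1$, and one entry equal to $0.97$. Take the Gram matrix $\mathbf I-\psi\psi'/\|\psi\|^2$, and let $\mathbf x$ be the indicator vector of $T$.

Suppose only wrong indices have been selected, and let $Z$ be the sum of $\psi_j^2$ over the unselected wrong indices. The reduced Gram matrix is the restriction of $\mathbf I-\psi\psi'/(K+Z)$ to the unselected indices. A correct index therefore has correlation $Z/(K+Z)$, and an unselected wrong index $j$ has correlation of magnitude $K\psi_j/(K+Z)$.

The largest remaining wrong entry always satisfies $K\psi_j>Z$, because
$$Kb>K+Jb^2,\qquad K>K-1+0.97^2,\qquad0.97K>0.97^2.$$
Thus OMP selects all the wrong indices. At that point $Z=0$ and the residual vanishes.

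The matrix lies in $\mathcal R(s,d)$ with $d=(2s+J(b^2-1))/\|\psi\|^2$. Since $4J/K\le b^2-1\le4.2J/K$,
$$M=\frac{2s}d\ge\frac{2K+J+4J^2/K-0.06}{1+0.21J/K}\ge2K+\frac J2\ge2K+\frac s{40}.$$
After multiplying the Gram matrix by $2/(2-d)$, we have $\delta_{2s}\le\frac d{2-d}=\frac s{M-s}$, as required.

3) Let $|T|=K$, and let $W$ be a disjoint set of size $J=\lfloor s/(3(2+\varepsilon)^2)\rfloor$. Let the Gram matrix have unit diagonal, entries $b=\sqrt{3/2}/K$ between $T$ and $W$, and zeros elsewhere. It is positive definite because $b^2KJ<1$, and
$$\delta_{2s}\le b\sqrt{2sJ}\le\frac s{(2+\varepsilon)K}.$$
Let $\mathbf x$ be the indicator vector of $T$. After $j<J$ selections, all wrong, the correct indices have correlation $1-jb^2K\in(0,1]$, and the remaining wrong indices have correlation $bK>1$. So all of $W$ is selected before any index of $T$. ∎

### B. Relations to Previous Bounds

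Let $\delta^*(s,K)$ be the supremum of those $\delta$ for which $\delta_{2s}\le\delta$ guarantees that OMP recovers all $K$-sparse signals, with no limit on the number of iterations. Theorems 2.1 and 4.1 show that
$$\frac s{2K+2s}\le\delta^*(s,K)\le\frac s{2K-0.975s}\qquad(10\le s\le K/2).$$
Hence the OMP threshold equals the $\ell_1$ threshold (1) multiplied by $1-\Theta(s/K)$. By part 1, $\delta^*(s,K)\sim s/(2K)$ whenever $s/K\to0$, including for $s<10$.

**TABLE I. Uniform recovery conditions for OMP with extra iterations**

| Source | Condition | Iterations |
|---|---|---|
| Zhang [6] | $\delta_{31K}<1/3$ | $30K$ |
| Foucart [7] | $\delta_{22K}<1/6$ | $12K$ |
| Wang and Shim [8] | $\delta_{\lceil8.93K\rceil}<0.03248$ | $6K$ |
| Wang and Shim [9] | $\delta_{\lceil3.8K\rceil}\le2\cdot10^{-5}$ | $\lceil2.8K\rceil$ |
| Theorem 2.7 | $\delta_{2K}\le1/4$ | $3K$ |
| Corollary 2.2 | $\delta_{K+1}\le1/6$ | $2K$ |
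| Theorem 2.1 | $\delta_{2s}\le s/(2K+2s)$, $2s\le K$ | $2K$ |
| Theorem 3.1 | $\delta_{2s}\le s/((2+\varepsilon)K)$, $60s\le\varepsilon K$ | $K+O_\varepsilon(s)$ |

Two qualifications apply. The results of [6] and [9] also cover isometry constants above $\frac14$ at high orders, and ours do not imply those cases. Also, $\delta^*$ refers to arbitrary matrices, as (1) does. With unit-norm columns the example in part 1 has $\delta_{2s}=\frac{2s-1}{2K-1}$, so within that class we establish asymptotic optimality only up to a factor of two.

## V. CONCLUSION

We have shown that the RIP order needed by OMP is not tied to the number of iterations. The condition $\delta_{K+1}\le\frac16$ already gives recovery within $2K$ iterations. For orders $2s=o(K)$, OMP succeeds asymptotically up to the threshold beyond which every decoder can fail. At a fixed relative distance below that threshold, its worst-case number of wrong selections grows linearly in $s$. The exact value of $\delta^*(s,K)$ for $s$ proportional to $K$ remains open.

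## APPENDIX A
## PROOFS OF LEMMAS 2.3 AND 2.4

*Proof of Lemma 2.3:* Put $q(\mathbf w)=\|\mathbf w\|^2-\|\Phi\mathbf w\|^2$. We first show that if $\mathbf w$ is supported in $U$, $0<\pi_i\le1$ and $\sum_{i\in U}\pi_i\le2s$, then
$$q(\mathbf w)\le d\sum_{i\in U}w_i^2/\pi_i.\tag{11}$$
The argument uses pipage rounding [16] and is related to the sparse decomposition in [11].

If $|U|\le2s$, then (11) is immediate. Otherwise, increase the $\pi_i$ within $(0,1]$ until their sum is $2s$, which only strengthens the claim. On the polytope $\{\xi\in[0,1]^U:\sum_i\xi_i=2s\}$, define
$$f(\xi)=q\big((\xi_iw_i/\pi_i)_{i\in U}\big)-d\sum_{i\in U}\xi_iw_i^2/\pi_i^2.$$
Since $q\ge0$ on $2$-sparse vectors, $f$ is convex along each direction $\mathbf e_i-\mathbf e_j$.

A point of the polytope with one fractional coordinate has at least two, say $i$ and $j$. Moving along $\pm(\mathbf e_i-\mathbf e_j)$, we can make one of them integral without decreasing $f$. Repeating this gives $f(\pi)\le f(\xi)$ for a $0$–$1$ vector $\xi$ with $2s$ ones. For such a vector, $f(\xi)\le0$ because $\Phi\in\mathcal R(s,d)$. This proves (11).

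Now write $\Phi^S\mathbf v=\Phi\mathbf w$, where $\mathbf w$ agrees with $\mathbf v$ outside $S$. Choose $\pi_i=d$ on $S$ and $\pi_i=\min\{1,d(M-k)/N\}$ on $\operatorname{supp}(\mathbf v)$. These weights sum to at most $dM=2s$. By (11),
$$\|\Phi\mathbf w\|^2\ge\sum_i(1-d/\pi_i)w_i^2,$$
and the terms with $i\in S$ vanish. This is the asserted lower bound. The last statement follows because projections do not increase norms. ∎

*Proof of Lemma 2.4:* Let $H=\Phi_{I\cup J}'\Phi_{I\cup J}$. The matrix $\Phi_I'\Phi_J$ is a block of $H-(1-\frac d2)\mathbf I$, whose norm is at most $\frac d2$.

Given $\mathbf v\in\mathbb R^J$, let $\mathbf u=-\Phi_I^\dagger\Phi_J\mathbf v$, so that $H(\mathbf u,\mathbf v)=(\mathbf 0,\mathbf f)$ for some $\mathbf f$. The matrix $(H-(1-d)\mathbf I)(\mathbf I-H)$ is positive semidefinite. Evaluating its quadratic form at $(\mathbf u,\mathbf v)$ gives
$$(1-d)\|\mathbf u\|^2\le\langle\mathbf f-(1-d)\mathbf v,\ \mathbf v-\mathbf f\rangle\le\tfrac14d^2\|\mathbf v\|^2.\qquad∎$$

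## APPENDIX B
## PROOF OF PROPOSITION 2.5

We use the classical Schur multiplier bound (see [17, Section 5.5]). If $f_i,h_j$ are vectors of norm at most one in a Hilbert space, then every matrix $E$ satisfies
$$\big\|\big(E_{ij}\langle f_i,h_j\rangle\big)_{i,j}\big\|\le\|E\|.\tag{12}$$

Relabel the selected columns as $1,\dots,L$ in order of selection. Write $\Phi_{T^L}=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular. Let $\mathbf b=Q'\mathbf y$ and $\mathbf z=R^{-1}\mathbf b=\mathbf x^L_{T^L}$. For $j\le i$,
$$\langle\phi_i,\mathbf r^{j-1}\rangle=\sum_{k=j}^iR_{ki}b_k.\tag{13}$$
In particular, $g_i=|R_{ii}b_i|\le|b_i|$. Define
$$\lambda_i=\min_{j\le i}g_j,\qquad\Lambda=\operatorname{diag}(\lambda_i),\qquad\eta_i=\ln(\lambda_i/\lambda),\qquad\mathbf w=\Lambda^{-1}\mathbf b.$$
Then $\eta_1\ge\dots\ge\eta_L\ge0$ and $\|\mathbf w\|^2\ge L$.

*Step 1: Rescaling the triangular factor.* Let $\sigma=2/\nu$ and $B=\Lambda^{-\sigma}R\Lambda^\sigma$. In $L^2(\mathbb R)$, put $h_j(v)=e^{-\sigma(v-\eta_j)}1_{\{v\ge\eta_j\}}$. Then
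$$2\sigma\langle h_i,h_j\rangle=e^{-\sigma|\eta_i-\eta_j|}.$$
By triangularity, $B$ and $B^{-1}$ are the entrywise products of this kernel with $R$ and $R^{-1}$. So (12) gives $\|B\|\le1$ and $\|B^{-1}\|\le1+\nu$.

Let $\mathbf u=B^{-1}\mathbf w$, $H=B'B$ and $\mathbf c=H\mathbf u=B'\mathbf w$. Completing the square, we have
$$\|\mathbf w\|^2=\mathbf u'H\mathbf u=\mathbf c_P'H_{PP}^{-1}\mathbf c_P+\mathbf u_W'\big(H_{WW}-H_{WP}H_{PP}^{-1}H_{PW}\big)\mathbf u_W.$$
Hence
$$\|\mathbf w\|^2\le(1+\nu)^2\|\mathbf c_P\|^2+\|\mathbf u_W\|^2.\tag{14}$$

*Step 2: The greedy rule bounds $\mathbf c$.* With the convention $\lambda_0^{-\sigma-1}=0$, summation by parts and (13) give
$$c_i=\lambda_i^\sigma\sum_{k\le i}R_{ki}b_k\lambda_k^{-\sigma-1}=\lambda_i^\sigma\sum_{j\le i}\big(\lambda_j^{-\sigma-1}-\lambda_{j-1}^{-\sigma-1}\big)\langle\phi_i,\mathbf r^{j-1}\rangle.$$
The $j$-th weight is nonzero only if $\lambda_j=g_j$, and then $|\langle\phi_i,\mathbf r^{j-1}\rangle|\le\lambda_j$. Therefore
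$$|c_i|\le\lambda_i^\sigma\int_{\lambda_i}^\infty v\,(\sigma+1)v^{-\sigma-2}\,dv=1+\frac1\sigma=1+\frac\nu2.\tag{15}$$

*Step 3: Comparing $\mathbf u$ with $\mathbf z$.* Since $\Lambda^{-1}\mathbf z=\Lambda^{-1}R^{-1}\Lambda\mathbf w$,
$$\frac{z_i}{\lambda_i}-u_i=\sum_{j>i}(R^{-1})_{ij}\big(e^{-(\eta_i-\eta_j)}-e^{-\sigma(\eta_i-\eta_j)}\big)w_j.$$
Let $f_i(v)=e^{-(\eta_i-v)}1_{\{0\le v\le\eta_i\}}$. Direct integration shows that $(\sigma-1)\langle f_i,h_j\rangle$ equals the difference of exponentials above when $j>i$, and is zero when $j\le i$.

The matrix $E=R^{-1}-(1+\nu)R'$ agrees with $R^{-1}$ strictly above the diagonal. Thus
$$\frac{z_i}{\lambda_i}-u_i=(\sigma-1)\sum_jE_{ij}\langle f_i,h_j\rangle w_j.$$
The singular values of $E$ are $|\varrho^{-1}-(1+\nu)\varrho|$, where $\varrho\in[\frac1{1+\nu},1]$ runs over those of $R$. So $\|E\|\le\nu$.

We have $\|f_i\|^2=(1-e^{-2\eta_i})/2$ and $\|h_j\|^2=1/(2\sigma)$. Normalize these vectors, leaving $f_i=0$ when $\eta_i=0$, and apply (12). We obtain a vector $\xi$ with
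$$u_i=e^{-\eta_i}\frac{z_i}\lambda-\sqrt{1-e^{-2\eta_i}}\;\xi_i,\qquad\|\xi\|^2\le\frac{(\sigma-1)^2\nu^2}{4\sigma}\|\mathbf w\|^2=(1-\alpha_\nu)\|\mathbf w\|^2.$$
By the Cauchy–Schwarz inequality, $u_i^2\le z_i^2/\lambda^2+\xi_i^2$. Hence
$$\|\mathbf u_W\|^2\le\|\mathbf z_W\|^2/\lambda^2+(1-\alpha_\nu)\|\mathbf w\|^2.\tag{16}$$

Substituting (15) and (16) into (14) and using $\|\mathbf w\|^2\ge L$ proves (5). Finally, (5) implies $|W|\le(\beta_\nu-\alpha_\nu)L+\|\mathbf z_W\|^2/\lambda^2$, and $\beta_\nu-\alpha_\nu\le5\nu$ for $\nu\le0.3$. This proves (6). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3.2

We combine Proposition 2.5 with block versions of the coherence estimates in [1] (compare [18]). The main point is to bound the wrong coefficients at many different times by a single vector.

Put $d=2s/M$, $\omega=\Delta/M<1$ and $\theta=Js/M$. Since $J\ge2$,
$$d\le\theta\le\frac\omega{10},\qquad Jd=2\theta,\qquad\frac KM=\frac{1-\omega}2.$$
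By Lemma 2.3, the reduced matrix at any time $l\le Js$ lies in $\mathcal R(s,d_1)$, where $d_1=\frac{2s}{M-Js}\le\frac19$.

*Step 1: Lower bound on the correlations.* Let $I$ index the $\min\{s,|\Gamma^l|\}$ largest entries of $\mathbf x_{\Gamma^l}$ in magnitude, and put $\tau_l=\|\mathbf x_I\|$. The sequence $\tau_l$ is nonincreasing. Split $\Gamma^l\setminus I$ into at most $K/s$ sets of size at most $s$. On each of them $\mathbf x$ has norm at most $\tau_l$. Lemma 2.4, applied to the reduced matrix, gives
$$\sqrt s\,g_{l+1}\ge\|\Phi_I'\mathbf r^l\|\ge\Big(1-d_1-\frac Ks\cdot\frac{d_1}2\Big)\tau_l=:a\tau_l,\tag{17}$$
where
$$a=\frac{M-Js-K-2s}{M-Js}\ge\frac{1+\omega}2-2\theta\ge\frac{1+0.6\,\omega}2.$$
In particular, up to time $Js$ the algorithm stops only if it has recovered $\mathbf x$.

Let $L\le Js$ be the number of iterations performed by then, and let $W=T^L\setminus T$. Assume, for a contradiction, that $w:=|W|\ge s$.

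*Step 2: A common bound for the wrong coefficients.* For $1\le j\le\lceil L/s\rceil$, let $k_j=\min\{js,L\}$ and $A_j=T^{k_j}\setminus T^{(j-1)s}$. Let $\Pi_j$ be the coordinate projection onto $A_j$. Let $\mathcal C$ consist of the sets $A_j$ together with a partition of $\Gamma^L$ into at most $K/s+1$ sets of size at most $s$.

For $C\in\mathcal C$, let $\mathbf v^C\in\mathbb R^n$ be $\mathbf x_C/\|\mathbf x_C\|$ extended by zeros, or $\mathbf 0$ if $\mathbf x_C=\mathbf 0$. With $D=\mathbf I-\Phi'\Phi$ and entrywise absolute values, define
$$\mathbf V=\sum_{C\in\mathcal C}\ \sum_{p\ge0}\ \sum_{j_1,\dots,j_p}\big|D\,\Pi_{j_1}D\cdots\Pi_{j_p}D\,\mathbf v^C\big|.$$
The term for $p=0$ is $|D\mathbf v^C|$.

Every submatrix of $D$ with at most $s$ rows and $s$ columns has norm at most $d$. The bound is $d/2$ if the row and column sets are disjoint. Each $\mathbf v^C$ is supported in $T$, which is disjoint from $W$. By (4), a term with $p=0$ therefore has norm at most $\frac d2\sqrt{w/s}$ on $W$, and a term with $p\ge1$ has norm at most $d^{p+1}\sqrt{w/s}$ on $W$. Summing the geometric series gives
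$$\sqrt{\frac sw}\,\|\mathbf V_W\|\le\Big(\frac Ks+1+J\Big)\frac d2\cdot\frac{1+2\theta}{1-2\theta}\le\frac{1-0.7\omega}2\,(1+0.5\omega)\le(1-0.7\omega)\,a.\tag{18}$$

Fix $j$, and write $S=T^{k_j}$, $\Gamma=\Gamma^{k_j}$ and $\mathbf h=\mathbf x-\mathbf x^{k_j}$. The normal equations read
$$(\mathbf I-D_{SS})\mathbf h_S=D_{S\Gamma}\mathbf x_\Gamma.$$
Since $S$ is a union of at most $J$ sets of size at most $s$, we have $\|D_{SS}\|\le Jd<1$. Expand the inverse in a Neumann series, split $S$ into $A_1,\dots,A_j$, and split $\mathbf x_\Gamma$ over the sets $C\in\mathcal C$ disjoint from $S$. Each such set has $\|\mathbf x_C\|\le\tau_{k_j}$. It follows that
$$|x_i^{k_j}|=|h_i|\le\tau_{k_j}V_i\qquad(i\in W\cap A_j).\tag{19}$$

*Step 3: Counting.* Apply (6) to the first $|A_j|$ iterations of the reduced problem at time $(j-1)s$. We may take $\nu=0.6d_1$, because $(1+0.6d_1)^2(1-d_1)\ge1$ for $d_1\le\frac19$. Take $\lambda$ to be the least of the values $g_k$ in these iterations. By (17), $\lambda\ge a\tau_{k_j}/\sqrt s$. With (19), this gives
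$$|W\cap A_j|\le3d_1|A_j|+\frac s{a^2}\|\mathbf V_{W\cap A_j}\|^2.$$
Sum over $j$, and use (18) and $3d_1L\le\frac{6s\theta}{1-\theta}\le\frac23\omega s$. We obtain
$$w\le\tfrac23\omega s+(1-0.7\omega)^2w\le\tfrac23\omega s+(1-0.9\omega)w.$$
Thus $w<s$, a contradiction. ∎

## APPENDIX D
## PROOF OF THE LOWER BOUND IN THEOREM 3.3

We choose a signal adapted to the matrix. Such choices have been used before to make the first greedy step fail (see [19]). Here we need many consecutive failures.

Let $\ell=\ln n$, $c=10^{-6}$ and $s=\lfloor cK^2\ell/m\rfloor$. We may assume that $s\ge1$ and that $C$ and $n$ are large. Then $s\le10^{-6}K$, $K\ge10^6$ and $m\ge4K\ell$. Each event below fails with probability $O(1/n)$.

Let $W=\{1,\dots,2s\}$. By (10), the singular values of $\Phi_W$ lie in $[\frac12,2]$. Let $\mathbf e=\Phi_W\mathbf 1/\|\Phi_W\mathbf 1\|$. For $i\notin W$, write $\phi_i=a_i\mathbf e+\psi_i$ with $\psi_i\perp\mathbf e$. Given $\Phi_W$, all the $a_i$ and $\psi_i$ are independent and Gaussian.

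A union bound gives $|a_i|\le2\sqrt{\ell/m}$ for all $i\notin W$. Each $a_i$ exceeds $\frac12\sqrt{\ell/m}$ with probability at least $n^{-1/4}$. Since $K\le\sqrt n$, the Chernoff bound shows that at least $K$ of them do. Let $T$ index the $K$ largest $a_i$, and let $\mathbf x$ be its indicator vector. Then
$$\mathbf y=A\mathbf e+\zeta,\qquad\zeta=\sum_{i\in T}\psi_i,\qquad\tfrac12K\sqrt{\ell/m}\le A\le\sqrt K.$$
Given $\Phi_W$ and the $a_i$, the vector $\zeta$ is centered Gaussian with covariance at most $\frac Km\mathbf I$. Gaussian concentration gives
$$\|\zeta\|\le2\sqrt K,\qquad\|\mathbf P_W\zeta\|\le\sqrt{K/m}\,\big(\sqrt{2s}+\sqrt{2\ell}\big)\le A/20.$$

Run OMP on $\mathbf y$ using only the columns in $W$, and let $\rho=\mathbf P_S^\perp\mathbf y$, $|S|<s$, be any of its first $s$ residuals. We have $\|\mathbf P_S^\perp\mathbf e\|\ge\frac{\sqrt s/2}{2\sqrt{2s}}>\frac16$. Hence $\|\mathbf P_W\rho\|\ge\frac A6-\frac A{20}\ge\frac A9$, and
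$$\max_{j\in W}|\langle\phi_j,\rho\rangle|\ge\frac A{18\sqrt{2s}}\ge\frac1{36\sqrt{2c}}>19.\tag{20}$$

These residuals depend only on $\Phi_W$, the $a_i$ and $\zeta$, and they have norm at most $3\sqrt K$. Given the same data, each vector $\tilde\psi_i=\psi_i-1_T(i)\,\zeta/K$ is centered Gaussian with covariance at most $\frac1m\mathbf I$. A union bound gives $|\langle\tilde\psi_i,\rho\rangle|\le3\sqrt{\ell/m}\,\|\rho\|$ for all $i\notin W$ and all $s$ residuals. Therefore
$$|\langle\phi_i,\rho\rangle|\le\Big(5\sqrt{\ell/m}+\frac2{\sqrt K}\Big)3\sqrt K<14\qquad(i\notin W).\tag{21}$$

By (20), (21) and induction, unrestricted OMP makes the same first $s$ selections. They all lie in $W$ and are wrong, so recovering $\mathbf x$ takes at least $K+s$ iterations. ∎

## REFERENCES

[1] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

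[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inform. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[4] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[5] E. Livshitz, "On efficiency of orthogonal matching pursuit," arXiv:1004.3946, 2010.

[6] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[7] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[8] J. Wang and B. Shim, "Improved recovery bounds of orthogonal matching pursuit using restricted isometry property," preprint, 2012 (early version of [9]).

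[9] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1211.4293.

[10] E. D. Livshitz and V. N. Temlyakov, "Sparse approximation and recovery by greedy algorithms," *IEEE Trans. Inform. Theory*, vol. 60, 2014.

[11] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1306.1154.

[12] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, pp. 301–321, 2009.

[13] C. Herzet, C. Soussen, J. Idier, and R. Gribonval, "Coherence-based partial exact recovery condition for OMP/OLS," arXiv:1211.7283, 2012.

[14] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

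[15] T. T. Cai, L. Wang, and G. Xu, "New bounds for restricted isometry constants," *IEEE Trans. Inform. Theory*, vol. 56, 2010.

[16] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[17] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[18] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[19] H. Rauhut, "On the impossibility of uniform sparse reconstruction using greedy methods," *Sampl. Theory Signal Image Process.*, vol. 7, 2008.
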